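# The Exact Order of the Error in Each Eigenvalue of a Gaussian-Compressed Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral anomaly detectors that run on randomly projected data depend on the eigenvalues of the compressed covariance matrix. For a Gaussian projection to $M$ dimensions, Pham, Venkatesh, Lazarescu and Budhaditya bounded the change in the $K$ principal eigenvalues by $O(\lambda_1\sqrt{K/M})$, neglecting the residual spectrum. We determine the mean-square change, up to universal constants, for every nonzero compressed eigenvalue, every covariance matrix and every $M$. The projection must have independent real Gaussian entries and be independent of the data. We need no assumption on spectral gaps, rank, conditioning or regularity of the spectrum. The standard deviation of each eigenvalue is bounded above and below by multiples of one explicit quantity, and its mean lies within a constant number of standard deviations of a Marchenko–Pastur quantile. We also give tail bounds at this local scale.

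**Keywords** random projection · spectral methods · residual subspace analysis · sample covariance matrices · eigenvalue rigidity

## 1 Introduction

Residual subspace analysis sets its alarm threshold from the eigenvalues of a covariance matrix. In a large network, the data may be available only after a random projection, and one must know what the projection does to these eigenvalues.

Let $\Sigma$ be an $N\times N$ covariance matrix of rank $R\ge1$, with positive eigenvalues $\lambda_1\ge\dots\ge\lambda_R$. Let $\Phi$ be an $M\times N$ matrix with independent $\mathcal N(0,1/M)$ entries, and let $\xi_1\ge\dots\ge\xi_M$ be the eigenvalues of $\Phi\Sigma\Phi^T$. Theorem 1 of Pham et al. [16] asserts that, with probability at least $1-\delta$,
$$|\lambda_i-\xi_i|\le4\sqrt2\,\lambda_1\Big(\sqrt{K/M}+\sqrt{2\ln(1/\delta)/M}\Big),\qquad i\le K.\tag{1}$$
Its proof discards the eigenvalues after the $K$th. Some restriction of this kind is necessary, because $\mathbb E\xi_1\ge\operatorname{tr}\Sigma/M$.

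Bound (1) combines a predictable displacement with a random fluctuation, and gives every index the same allowance. We separate the two effects and find the order of each. For all $\Sigma$, all $M$ and all $i\le\min(M,R)$, our contributions are:

- We give an explicit location $\gamma_i$ and scale $s_i$ such that $|\mathbb E\xi_i-\gamma_i|\le Cs_i$ and $cs_i\le\operatorname{sd}(\xi_i)\le Cs_i$, with universal constants. Hence $\mathbb E(\xi_i-\lambda_i)^2$ is comparable to $(\gamma_i-\lambda_i)^2+s_i^2$.
- We prove a tail bound at the scale $s_i$, with no loss depending on $N$ or $M$.

The lower bound holds for each individual $\Sigma$. No other deterministic prediction of $\xi_i$ can therefore improve the root-mean-square error by more than a constant factor.

Section 2 reviews earlier work and Section 3 defines the deterministic quantities. Section 4 states and discusses the results, and Section 5 concludes. The proofs follow in the appendices.

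## 2 Related Work

The nonzero $\xi_i$ are also the eigenvalues of a sample covariance matrix of $M$ Gaussian observations. Three approaches to them are relevant.

The first compares $\xi_i$ directly with $\lambda_i$. Koltchinskii and Lounici [12] determine the order of the operator-norm error. Barzilai and Shamir [2] obtain relative bounds, of order $\lambda_i\sqrt{N/M}$ when $N\le M$. Swartworth and Woodruff [20] give optimal sketches for additive eigenvalue approximation, and Ding and Kolaczyk [6] analyze compressed anomaly detection in a spiked model. These results do not determine the fluctuation of an individual eigenvalue for general $\Sigma$.

The second compares the spectrum with the deformed Marchenko–Pastur law [13, 17], and is closest to our work. Knowles and Yin [11] prove rigidity up to factors $M^{\epsilon}$, for bounded $\Sigma$ and under regularity conditions on the edges and the bulk. For $\Sigma=I$, Su [19] finds the limiting fluctuations in the complex case, following Gustavsson [8], and Dallaporta [5] proves non-asymptotic variance bounds. More general models are covered by bounds on the support of the spectrum [1, 10], and by Cheng's dimension-free mesoscopic laws [4]. We know of no earlier two-sided estimate that holds at every index for every $\Sigma$.

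The third approach is dynamical, and supplies ideas for our proof. We remove one dimension at a time, as in the corners process [7]. We follow a complex saddle point, which is familiar from free subordination [3] and from Gelfand–Tsetlin patterns [15]. Martingales along characteristics are used in [9, 18], and tracking one root of a conditional prediction is the idea behind interlacing families [14]. Our additional step is to hold the predicted eigenvalue count at a half-integer. We show that this alone keeps the saddle point nondegenerate, so that regularity assumptions become unnecessary.

## 3 Background

Write $\iota=\sqrt{-1}$ and $\mathbb C_+$ for the upper half-plane. Logarithms and arguments are principal. The letters $c,C$ denote positive universal constants, and $\lesssim$, $\asymp$, $O(\cdot)$ hide such constants.

### 3.1 Predicted Locations and Scales

For $b\in\mathbb C_+$ put
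$$z(b)=b+\frac1M\sum_{j=1}^R\frac{\lambda_jb}{b-\lambda_j},\qquad
\mathcal S(b)=\sum_{j=1}^R\log\Big(1-\frac{\lambda_j}b\Big)+M\log b+\frac{Mz(b)}b .$$

**Lemma 1** *For each $i\le\min(M,R)$ there is exactly one $b_i\in\mathbb C_+$ with $\operatorname{Im}z(b_i)=0$ and $\operatorname{Im}\mathcal S(b_i)=\pi(i-\frac12)$. Moreover $z'(b_i)\ne0$.*

With $\varphi_i=\arg b_i$, define
$$\gamma_i=z(b_i),\qquad \ell_i=\frac{|b_i|}{M\sin\varphi_i},\qquad Z_i=M\sin^2\!\varphi_i\;z'(b_i),\qquad s_i=\ell_i\sqrt{\ln(2+|Z_i|)}.\tag{2}$$
The map $z$ is that of Silverstein and Choi [17]. Thus $\gamma_i$ is the point above which the deformed Marchenko–Pastur law predicts $i-\frac12$ eigenvalues, and $\pi\ell_i$ is the predicted spacing there.

### 3.2 From Gaussian to Orthogonal Projection

Let $A$ be a real symmetric matrix with eigenvalues $a_1\ge\dots\ge a_m$. Let $k=m-M\ge1$ and $1\le i\le M$. On $\mathbb C_+$ define
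$$G(\zeta)=\sum_j\frac1{\zeta-a_j},\quad B=\frac1G,\quad T=\zeta-kB,\quad\Psi=\sum_j\log(\zeta-a_j)-k\log B .$$
We call $\omega\in\mathbb C_+$ an *anchor at level $k$* for the index $i$ if $x=T(\omega)$ is real and $\operatorname{Im}\Psi(\omega)=\pi(i-\frac12)$. Its parameters are
$$B_*=B(\omega),\quad\varphi=\arg B_*,\quad\ell=\frac{|B_*|}{\sin\varphi},\quad n=k\sin^2\varphi,\quad Y=T'(\omega),\quad Z=nY .$$

## 4 Proposed Framework

### 4.1 System setup

Let $\mathbf X$ be a fixed $N\times L$ data matrix and $\Sigma=\mathbf X\mathbf X^T/L$. As in [16], the projection can compress either the sensors or the time instances. All probabilities refer to the projection.

### 4.2 Theoretical analysis

#### 4.2.1 Case 1: compressing the sensors

The compressed data $\Phi\mathbf X$ have covariance $\Phi\Sigma\Phi^T$.

**Theorem 1** *Let $\Phi$ have independent $\mathcal N(0,1/M)$ entries. For every $\Sigma$, every $M$ and every $i\le\min(M,R)$:*

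*(a)* $|\mathbb E\xi_i-\gamma_i|\le C\ell_i$.

*(b)* $cs_i\le\operatorname{sd}(\xi_i)\le Cs_i$, *and* $|\operatorname{sd}(\xi_i)-s_i|\le C\ell_i$.

*(c) For every $t\ge1$, with probability at least $1-Ce^{-t}$,*
$$|\xi_i-\gamma_i|\le C\big(s_i\sqrt t+\ell_it+\ell_it^6\sin\varphi_i\big).$$

We obtain Theorem 1 as a limit of the following statement.

**Theorem 2** *Let $\xi$ be the $i$th largest eigenvalue of the compression of $A$ to a uniformly random $M$-dimensional subspace. If an anchor for $i$ exists, then (a)–(c) hold for $\xi$, with $x$, $\ell$, $\varphi$ and $\ell\sqrt{\ln(2+|Z|)}$ in place of $\gamma_i$, $\ell_i$, $\varphi_i$ and $s_i$.*

The next lemma bounds the parameters in Theorem 1.

**Lemma 2** *For $i\le\min(M,R)$,*
$$c\le|Z_i|\le3\pi i,\qquad\sin\varphi_i\lesssim(i/M)^{1/3},\qquad s_i\lesssim\sqrt{\lambda_1\gamma_i/M}.$$
*If also $i\le M/2$, then $s_i\lesssim\gamma_i/\sqrt M$.*

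**Corollary 1** *In the setting of Theorem 1, every real $y$ satisfies*
$$\mathbb E(\xi_i-y)^2\asymp(\gamma_i-y)^2+s_i^2.\tag{3}$$
*Let $K\le\min(M,R)$, $0<\delta\le\frac12$ and $t=\ln(2K/\delta)$. With probability at least $1-\delta$, for all $i\le K$,*
$$|\xi_i-\gamma_i|\le C\ell_i\big(t+(i/M)^{1/3}t^6\big)\quad\text{and}\quad|\sqrt{\xi_i}-\sqrt{\gamma_i}|\le C\sqrt{\lambda_1t/M}.\tag{4}$$

*Proof* Parts (a) and (b) give (3). The first bound in (4) follows from (c), Lemma 2 and a union bound. For the second, $|\mathbb E\sqrt{\xi_i}-\sqrt{\gamma_i}|\lesssim s_i/\sqrt{\gamma_i}\lesssim\sqrt{\lambda_1/M}$. Also $\sqrt{\xi_i}$ is a $\sqrt{\lambda_1/M}$-Lipschitz function of the standard Gaussian matrix $\sqrt M\Phi$, so Gaussian concentration [21] applies. ∎

Taking $y=\lambda_i$ in (3) gives the exact mean-square order of the quantity bounded in (1).

#### 4.2.2 Case 2: compressing the time instances

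Now $\Phi$ is $M\times L$ and $\mathbf Y=\mathbf X\Phi^T$. The nonzero eigenvalues of $\mathbf Y\mathbf Y^T/L$ are those of $\Phi(\mathbf X^T\mathbf X/L)\Phi^T$. The matrix $\mathbf X^T\mathbf X/L$ has the same positive eigenvalues as $\Sigma$, so Theorem 1 applies unchanged.

### 4.3 Size of the Bounds

Suppose $\Sigma$ has rank $K\le M/2$, with all positive eigenvalues equal to $\lambda$. Then $b_i=\lambda(1+\sqrt{K/M}\,e^{\iota\alpha})$ for some $\alpha\in(0,\pi)$, and
$$\gamma_i=\frac{|b_i|^2}{\lambda}\asymp\lambda,\qquad\ell_i=\frac{\gamma_i}{\sqrt{KM}\sin\alpha},\qquad|Z_i|=\frac{2K\lambda\sin^3\alpha}{\gamma_i}.$$
Along this semicircle, $\operatorname{Im}\mathcal S$ has $\alpha$-derivative comparable to $K\sin^2\alpha$. Hence $K\sin^3\alpha\asymp j:=\min(i,K+1-i)$, and
$$s_i\asymp\frac{\lambda\sqrt{\ln(1+j)}}{j^{1/3}K^{1/6}M^{1/2}} .$$
For large $K$, the displacement $\gamma_1-\lambda$ has the order $\lambda\sqrt{K/M}$ seen in (1). The remaining error is smaller by a factor $K^{2/3}$ at the edges and $K/\sqrt{\ln K}$ in the middle.

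In this example a bound of order $\lambda/\sqrt M$ is sharp only when $K$ is bounded. Formula (2) gives the correct scale for every spectrum, including clusters of any size and eigenvalues close to an edge or a cusp.

### 4.4 Discussion

The location $\gamma_i$ depends on the whole spectrum of $\Sigma$. The theorem therefore predicts the compressed spectrum, and is not an estimator of $\lambda_i$. We have not computed the constants, and we do not claim that the dependence on $t$ in (c) is optimal. Sparse projections and the false alarm bound of [16] are not treated.

## 5 Conclusions

Under Gaussian projection, each nonzero compressed eigenvalue is centered near a Marchenko–Pastur quantile and fluctuates on the explicit scale (2). The upper and lower bounds on the mean-square error agree up to universal constants for every covariance matrix.

## Appendix A: Proof of Theorem 2

Write $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. We use three standard facts.

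- **(F1)** For independent $\chi^2_1$ variables $w_j$, $\|\sum\alpha_j(w_j-1)\|_{\psi_1}\lesssim\|\alpha\|_2$ [21].
- **(F2)** Suppose martingale differences have conditional $\psi_1$ norms bounded by predictable $\sigma_k$. Fix $V,s$ and $t\ge1$. Outside an event of probability $Ce^{-t}$, the conditions $\sum\sigma_k^2\le V$ and $\max\sigma_k\le s$ imply that all partial sums are $O(\sqrt{Vt}+st)$. This is Bernstein's inequality in its maximal martingale form.
- **(F3)** If $f$ is holomorphic on $\mathbb C_+$ and $\operatorname{Im}f$ has constant sign, then $|f'|\le|f|/\operatorname{Im}\zeta$ (Schwarz–Pick).

The substitution $(A,\omega,i)\to(-A,-\bar\omega,M+1-i)$ preserves anchors and the values $\ell,n,|Z|,|B_*|$. We call it *reflection*.

### A.1 Geometry of an anchor

Put $v=\operatorname{Im}\omega$, $r=|\omega-x|=k|B_*|$ and $c_j=|\omega-a_j|^{-2}$. Then $v=r\sin\varphi=n\ell$ and $k|B_*|^2=n\ell^2$. The equation $G(\omega)=k/(\omega-x)$ says that
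$$\sum c_j=k/r^2,\qquad\sum c_j(a_j-x)=0.\tag{5}$$
Let $\eta_j(\zeta)=B(\zeta)/(\zeta-a_j)$. Since $B'=(1-T')/k$,
$$\sum|\eta_j(\omega)|^2=\frac1k,\qquad\sum\eta_j(\omega)^2=\frac{1-Y}k,\qquad\sum(\operatorname{Im}\eta_j(\omega))^2=\frac{\operatorname{Re}Y}{2k}.\tag{6}$$
In particular $|1-Y|\le1$, so $|Y|\le2$ and $|Y|^2\le2\operatorname{Re}Y$.

**Lemma 3** *We have $2n\ge|Z|\ge c$. For $|\zeta-\omega|\le0.9v$, we have $|B(\zeta)|\asymp|B_*|$ and $|T(\zeta)-x|\lesssim v|Y|$.*

*Proof* Let
$$S(\zeta)=\sum\log(\zeta-a_j)-k\log(\zeta-x),\qquad F(\zeta)=\sum\frac{c_j(a_j-x)^2}{\zeta-a_j}.$$
The derivative $S'$ vanishes at $\omega$ and $\bar\omega$. Subtracting from each of its terms the linear interpolant at these two points, and using (5), gives
$$S'(\zeta)=\frac{(\zeta-\omega)(\zeta-\bar\omega)}{(\zeta-x)^2}F(\zeta).$$
Since $T-x=B\cdot(\zeta-x)S'$, we get
$$Y=2\iota vF(\omega)/k,\qquad|Z|=2v^3|F(\omega)|/r^2.\tag{7}$$
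Applying (F3) to $B$, $F$ and $\zeta-x$ proves the bounds on the disc.

By reflection assume $x\le u:=\operatorname{Re}\omega$. Let $\mathcal Q$ be the square $[u+v,u+2v]+\iota(0,v]$. On $\mathcal Q$, and on the horizontal segment joining it to $\omega$, we have $|\zeta-x|\ge r$ and so $|S'|\lesssim v^2|F|/r^2$. On the segment, $|F|\lesssim|F(\omega)|$ by (F3).

For real $a$, $\iint_{\mathcal Q}|\zeta-a|^{-1}\lesssim v^2/|\omega-a|$. Hence
$$\iint_{\mathcal Q}|F-F(\omega)|\lesssim v^3\sum c_j^2(a_j-x)^2=v^2|\operatorname{Im}F(\omega)|.$$
So some vertical segment of $\mathcal Q$, ending at a real point $y\notin\{a_j\}$, has $\int|F|\lesssim v|F(\omega)|$. Integrating $S'$ from $\omega$ to $y$ along the two segments gives $|S(\omega)-S(y)|\lesssim|Z|$.

Now $\operatorname{Im}S(y)\in\pi\mathbb Z$, whereas $\operatorname{Im}S(\omega)=\pi(i-\frac12)$. Thus $|Z|\gtrsim1$. ∎

For real $a$, write $\theta=\arg(\omega-a)$ and $h(\theta)=\theta-\sin\theta\cos\theta$. Put $\mu=2r(\sin\varphi-\varphi\cos\varphi)\asymp r\varphi^3$ and
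$$\beta(a)=h(\theta)+\frac{\mu(x-a)-r^2h(\varphi)}{|\omega-a|^2}.$$

**Lemma 4** *We have $a_{i+k}\le x\le a_i$ and $\sum_j\beta(a_j)=\pi(i-\frac12)$. Moreover,*
$$\beta(a)\ge\tfrac23\sin\theta\,\sin^2(\theta-\varphi),\qquad\beta(a)\ge h(\varphi)\frac{\sin^2(\theta-\varphi)}{\sin^2\varphi}\ \text{ if }\theta>\varphi,\tag{8}$$
$$\beta(a)=\pi\mathbf 1_{a>x}+\frac\mu{x-a}+O\Big(\frac{\mu r}{(x-a)^2}\Big)\quad\text{if }|a-x|\ge2r.\tag{9}$$

*Proof* Let $\theta_j=\arg(\omega-a_j)$. The anchor equations give
$$\sum\sin^2\theta_j=k\sin^2\varphi,\qquad\sum h(\theta_j)-kh(\varphi)=\pi(i-\tfrac12).$$
With (5), this gives the value of $\sum\beta(a_j)$.

Regard $g=h(\theta)/\sin^2\theta$ as a function of $\cot\theta$. Then $g'=2(\theta\cot\theta-1)<0$ and $g''=2h(\theta)$. By monotonicity, the points $a_j<x$ contribute at most $kh(\varphi)$ to $\sum h(\theta_j)$. Every other point contributes at most $\pi$. Thus $a_i\ge x$, and reflection gives $a_{i+k}\le x$.

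The ratio $\beta/\sin^2\theta$ equals $g$ minus its tangent line at $\cot\varphi$. We have $g''\ge\frac43\sin^3\theta$, which is the second derivative of $\frac43\sqrt{1+\cot^2\theta}$ with respect to $\cot\theta$. Comparing tangent remainders gives $\beta\ge\frac43\sin\theta\,(1-\cos(\theta-\varphi))$, and hence the first bound in (8). The second follows from $g''\ge2h(\varphi)$ for $\theta\ge\varphi$.

Finally, for $|a-x|\ge2r$ we have $h(\theta)=\pi\mathbf 1_{a>x}+O(v^3/|x-a|^3)$. Together with $v^3\lesssim\mu r^2$ and $r^2h(\varphi)\lesssim\mu r$, this gives (9). ∎

The next bound is crude. We use it only when few dimensions remain to be removed.

**Lemma 5** *For $t\ge1$, $|\xi-x|\le Ck^2(k+t)|B_*|$ with probability at least $1-2e^{-t}$.*

*Proof* By reflection it suffices to bound $\xi$ from above. Set $d=C_2(k+t)r$. We choose a large constant $C_1$ first, and then $C_2\gg C_1$. Since $\xi\le a_i$, we may assume $a_i\ge x+4kd$.

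At most $k-1$ eigenvalues lie in $(x,a_i)$. So one of the points $y=x+(k+2l)d$, $1\le l\le k$, has distance at least $d$ from the spectrum. Put $q=y-x$ and $Q=\sum(y-a_j)^{-2}$. The number $N_y$ of eigenvalues above $y$ satisfies $i\le N_y\le i+k-1$.

We claim that each eigenvalue $a$ with $|a-x|\ge C_1r$ satisfies
$$\beta(a)\ge\pi\mathbf 1_{a>y}+\mu\Big[\frac1{y-a}+\frac d{4(y-a)^2}\Big].\tag{10}$$
If $x<a<y$, the left side is at least $\pi/2$ by (9), and the right side is $O(r/d)$. Otherwise, let $s$ be the distance from $a$ to $[x,y]$. Then
$$\frac1{x-a}-\frac1{y-a}=\frac q{s(s+q)}\ge\frac{\min(s,q)}{2s^2}.$$
Since $\min(s,q)\ge C_1r$, half of this difference absorbs the error in (9). The other half is at least $d/(4(y-a)^2)$. This proves (10).

By (5), only $O(k)$ eigenvalues have $|a-x|<C_1r$. For each of them $\beta\ge0$, and the bracket in (10) is $O(1/(kd))$. Summing over all eigenvalues gives
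$$\pi(i-\tfrac12)\ge\pi N_y+\mu\,[G(y)+dQ/4-C/d].$$
As $N_y\ge i$ and $\mu\lesssim r$, it follows that $G(y)+dQ/4\le C/d-c/r$.

Realize the random subspace as the orthogonal complement of the range of a standard Gaussian $m\times k$ matrix $V$. Apply Bernstein's inequality on a $\frac14$-net of the unit sphere in $\mathbb R^k$. With probability at least $1-e^{-t}$,
$$\lambda_{\max}\big(V^T(y-A)^{-1}V\big)\le G(y)+C\sqrt{(k+t)Q}+\frac{C(k+t)}d\le G(y)+\frac{dQ}4+\frac{C'(k+t)}d<0 .$$
The quadratic form $y-A$ is then negative definite on the range of $(y-A)^{-1}V$. This range is the orthogonal complement of our subspace with respect to that form. By Sylvester's law of inertia, the compression has $N_y-k\le i-1$ eigenvalues above $y$. Hence $\xi\le y\le x+3kd$. ∎

### A.2 Removing one dimension

Compress $A$ to a uniformly random hyperplane, and mark the new objects, at level $k-1$, with a tilde. By Cramer's rule, the characteristic polynomial is multiplied by $f/\sum w_j$. Here
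$$f(\zeta)=\sum\frac{w_j}{\zeta-a_j}=G\cdot(1+\eta),\qquad\eta=\sum(w_j-1)\eta_j,$$
and the $w_j$ are independent $\chi_1^2$ variables. Thus $\tilde G=G+f'/f$. Setting $H=T'+kB\eta'/(1+\eta)$, we obtain $\tilde B=kB/(k-1+H)$. Wherever $|\eta|$ and $|H|/k$ are small, this gives the exact identities
$$\tilde T=T+\frac{kBH}{k-1+H},\qquad\tilde\Psi=\Psi+\log(1+\eta)+(k-1)\log\Big(1+\frac H{k-1}\Big)+\text{real constant}.\tag{11}$$

Let $\mathcal D$ be the disc $|\zeta-\omega|\le v/2$, and define
$$\rho=1+\sqrt k\,\sup_{\mathcal D}|\eta|+\sqrt{k/|Y|}\,\big(|\operatorname{Im}\eta(\omega)|+v\sup_{\mathcal D}|\eta'|\big),\qquad\varepsilon=\frac1{\sqrt{kn}},\qquad\Delta=\frac{\rho^2}{k\sqrt n}.$$
The symbol $\operatorname{Lin}(s)$ denotes a linear combination of the $w_j-1$ whose modulus is always at most $C\rho s$. Call the step *good* if $\rho\le c_0\sqrt k$, where $c_0$ is a small constant.

**Lemma 6** *We have $\|\rho\|_{\psi_1}\lesssim1$. If $k\ge C$ and the step is good, the new spectrum has an anchor for the index $i$ such that*
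$$\log(\tilde B_*/B_*)=\operatorname{Lin}(1/k)+O(\rho^2k^{-3/2}),\tag{12}$$
$$\log(\tilde n/n)=-1/k+\operatorname{Lin}(\varepsilon)+O(\Delta),\tag{13}$$
$$\log(\tilde Z/Z)=-Y/k+\operatorname{Lin}(\varepsilon)+O(\Delta),\tag{14}$$
$$\frac{\tilde x-x}\ell=\operatorname{Im}\log(1+\eta(\omega))-\frac{\operatorname{Im}Y}{2k}+O\Big(\Delta+\frac{|Y|\rho^4}{k^2}\Big).\tag{15}$$

*Proof* Scale so that $v=1$. Then $|B_*|=\varepsilon$, $\ell=1/n$, $\sum c_j=n$ and $1/k\le\varepsilon\lesssim k^{-1/2}$. By Lemma 3 and Cauchy's estimates, the first three derivatives of $T$ are $O(|Y|)$ on $|\zeta-\omega|\le\frac34$.

*Size of the noise.* On that disc, $|\eta_j|\lesssim|\eta_j(\omega)|$. The identity
$$k\eta_j=1+\frac{a_j-x}{\zeta-a_j}-\frac{T-x}{\zeta-a_j}$$
gives $|\eta_j'|\lesssim|\operatorname{Im}\eta_j(\omega)|+|Y|\sqrt{c_j}/k$. By (6), the coefficient vectors of $\eta$ and $\eta'$ therefore have norms $O(k^{-1/2})$ and $O(\sqrt{|Y|/k})$. Now (F1) and Cauchy's integral formula give $\|\rho\|_{\psi_1}\lesssim1$.

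From now on the step is good. We repeatedly use
$$\varepsilon^2\rho^2+\rho^2k^{-3/2}+\varepsilon\rho^3/k+\rho^3/k^2\lesssim\Delta\le c_0\varepsilon\rho .$$

*Expansion of $\tilde T$.* Put $\vartheta=|Z|^{-1/2}\lesssim1$ and $\chi=kB^2\eta'/Y$. On $\mathcal D$ we have $|kB\eta'|\lesssim\rho\vartheta|Y|$. Hence $|\chi|\lesssim\varepsilon\rho\vartheta$ and $|H|\lesssim\rho|Y|$. By (11),
$$\frac{\tilde T-x}Y=\frac{T-x+BT'}Y+\chi+O(\Delta)\quad\text{on }\mathcal D.\tag{16}$$
Consider $\zeta=\omega+\tau$ with $|\tau|\le C_3\varepsilon\rho$, and put $\kappa=\tau/B_*$. The constant $c_0$ will be chosen after $C_3$, so that $|\tau|\le\frac14$. Error terms may depend on $C_3$. At such a point, (16) equals $\tau+B_*+\chi(\omega)+O(\Delta)$.

*Expansion of the count.* Define
$$\Xi=\Psi-\frac{T-x}{B_*},\qquad\tilde\Xi=\tilde\Psi-\frac{\tilde T-x}{B_*}.$$
Since $\Psi'=T'/B$, we have $\Xi'=T'(1/B-1/B_*)$. Also $B(\omega+\tau)=B_*+(1-Y)\tau/k+O(|\tau|^2/k)$. Integration gives
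$$\Xi(\omega+\tau)-\Psi(\omega)=-\frac{Y(1-Y)\kappa^2}{2k}+O(\Delta).$$
Expanding (11) at $\omega+\tau$ gives, up to a real constant,
$$\tilde\Xi-\Xi=\log(1+\eta)-\frac Hk\Big[1-\frac H2+(1-Y)\kappa\Big]+O(\Delta).$$
Here $H=Y+O(\rho/\sqrt n)$, $\eta=\eta(\omega)+O(\Delta)$ and $|\kappa|\lesssim\rho$. Adding the last two displays yields
$$\operatorname{Im}\big(\tilde\Xi(\omega+\tau)-\Psi(\omega)\big)=\operatorname{Im}\Big\{\log(1+\eta(\omega))-\frac Y{2k}\big[1+(1-Y)(1+\kappa)^2\big]\Big\}+O(\Delta).\tag{17}$$

*The new anchor.* Since $\operatorname{Im}(1/B_*)=-1/\ell$, the point $\omega+\tau$ is an anchor whenever
$$\tilde T(\omega+\tau)-x=\ell\operatorname{Im}\big(\tilde\Xi(\omega+\tau)-\Psi(\omega)\big).\tag{18}$$
Consider the continuous map that sends $\tau$ to $\tau-Y^{-1}(\text{left side}-\text{right side})$. We have $\ell/Y=1/Z$ and $\operatorname{Im}\log(1+\eta)=\operatorname{Im}\eta+O(|\eta|\,|\operatorname{Im}\eta|)$. So (16) and (17) show that this map equals
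$$-B_*+\Lambda+O(\Delta),\qquad\text{where }\Lambda=-\chi(\omega)+\operatorname{Im}\eta(\omega)/Z=\operatorname{Lin}(\varepsilon\vartheta).$$
The bound on $\Lambda$ does not depend on $C_3$. For $C_3$ large and then $c_0$ small, the map sends the disc $|\tau|\le C_3\varepsilon\rho$ into itself. Brouwer's theorem gives a fixed point. We take the lexicographically least one, which is a measurable choice.

*The new parameters.* At the fixed point, $\tau=-B_*+\Lambda+O(\Delta)$, so $|1+\kappa|\lesssim\rho\vartheta+\rho^2/\sqrt k$. Inserting this in (17) and (18) proves (15). In particular
$$\tilde x-x=\ell\big(\operatorname{Im}\eta(\omega)+O(\rho^2/k)\big).\tag{19}$$
Next,
$$(k-1)\tilde B_*=kB_*+\tau-(\tilde x-x)=(k-1)B_*+\operatorname{Lin}(\varepsilon)+O(\Delta),$$
which proves (12). Taking imaginary parts in (12), and using $\sin\varphi=\sqrt{n/k}$, gives (13).

Finally, differentiate (16). The error remains $O(\Delta)$ on $|\tau|\le\frac14$ by Cauchy's estimate, so
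$$\frac{\tilde Y}Y=1+\frac{1-Y}k+\frac{T''(\omega)}Y(\tau+B_*)+\chi'(\omega)+O(\Delta)=1+\frac{1-Y}k+\operatorname{Lin}(\varepsilon)+O(\Delta).$$
Adding the logarithm of this to (13) proves (14). ∎

### A.3 Upper bounds

Successive random hyperplanes produce a uniformly random subspace. Denote the initial level by $k_*$ and the parameters at level $k$ by $x_k,B_k,\ell_k,n_k,Y_k,Z_k$. Parameters without a level index refer to level $k_*$. Put $\sigma=\sin\varphi$ and $\mathcal L=\ln(2+|Z|)$.

Follow the anchors of Lemma 6 until the first bad step. All increments are defined as zero at that step and afterwards. A step from level $k$ is bad with conditional probability at most $2e^{-c\sqrt k}$.

Taking conditional expectations in Lemma 6 gives the following decompositions, as long as no bad step has occurred.

- The increment of $\log B_k$ has mean $O(k^{-3/2})$. Its centered part has $\psi_1$ norm $O(1/k)$.
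- The increment of $\log Z_k$ has mean $-Y_k/k+O(1/(k\sqrt{n_k}))$. Its centered part has $\psi_1$ norm $O((kn_k)^{-1/2})$.
- The increment of $x_k$ is
$$\ell_k\Big[D_k+\frac{\operatorname{Im}Y_k}{2k}+O\Big(\frac1{k\sqrt{n_k}}\Big)\Big],\tag{20}$$
where $D_k$ is centered and, conditionally,
$$\mathbb ED_k^2=\frac{\operatorname{Re}Y_k}k+O(k^{-3/2}),\qquad\|D_k\|_{\psi_1}^2\lesssim\frac{\operatorname{Re}Y_k}k+\frac1{kn_k}\lesssim\frac1k .$$

For the third item, (6) gives $\mathbb E\eta(\omega)^2=2(1-Y_k)/k$ and $\operatorname{Var}\operatorname{Im}\eta(\omega)=\operatorname{Re}Y_k/k$. So the logarithm in (15) contributes the mean $\operatorname{Im}Y_k/k+O(k^{-3/2})$. The variance formula follows from (19). For the $\psi_1$ bound, note that on a good step $|\operatorname{Im}\log(1+\eta)|\lesssim|\operatorname{Im}\eta|$ and $|Y_k|\rho^4/k^2\lesssim\rho\sqrt{\operatorname{Re}Y_k/k}$.

Fix $t\ge1$ and a large constant $C_0$. Set
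$$k_0=\min\{k_*,\lceil C_0t^2\rceil\},\qquad k_1=\min\{k_*,\lceil C_0\max(t^2,t/\sigma^2)\rceil\}.$$
Let $k_2$ be the value of $k_1$ at $t=1$, and put $\mathcal M=\sum_{k>k_2}D_k$. This martingale sum does not depend on $t$. All the estimates below hold together outside an event of probability $Ce^{-t}$.

*Stability of $B_k$.* All steps from levels above $k_0$ are good. Apply (F2) to $\log B_k$ on the levels $k\ge k_0$. Apply it also on the levels $k\ge2^lk_1$, with $t+l$ in place of $t$, for each $l\ge0$. We obtain $|B_k|\le2|B_*|$ for $k\ge k_0$, and
$$|\log(B_k/B_*)|\lesssim C_0^{-1/2}\sigma\,(k_1/k)^{1/3}\qquad(k\ge k_1).$$
Consequently
$$|\ell_k/\ell-1|\le\tfrac12(k_1/k)^{1/3},\qquad n_k\asymp k\sigma^2\qquad(k\ge k_1).\tag{21}$$

*Telescoping.* By (21), $\sum_{k>k_1}1/(k\sqrt{n_k})\lesssim1$. The martingale part of $\log Z_k$ above level $k_1$ satisfies (F2) with $V,s\lesssim1/t$. Hence
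$$\sum_{k>k_1}Y_k/k=\log Z-\log Z_{k_1}+O(1).$$
No multiple of $2\pi\iota$ appears, because every $Z_k$ has positive real part. Also $c\le|Z_{k_1}|\le2n_{k_1}\lesssim t^2$. Therefore
$$\sum_{k>k_1}\frac{\operatorname{Im}Y_k}k=O(1),\qquad\sum_{k>k_1}\frac{\operatorname{Re}Y_k}k=\mathcal L+O(\ln2t).\tag{22}$$
Since $\sum_{k_2<k\le k_1}1/k\lesssim\ln2t$, the conditional variances in $\mathcal M$ sum to $\mathcal L+O(\ln2t)$. This holds with the stated probability for every $t$, so $\mathbb E\mathcal M^2=\mathcal L+O(1)$. By (F2) we also have
$$|\mathcal M|\lesssim\sqrt{t\mathcal L}+t,\qquad\sum_{k_2<k\le k_1}D_k=O(t).$$

*Levels above $k_1$.* By (21), (22) and $|Y_k|\le2$, the drifts in (20) sum to $O(\ell)$. By (21) and (F2), $\sum_{k>k_1}(\ell_k/\ell-1)D_k=O(t)$. Thus $x_{k_1}-x=\ell(\mathcal M+O(t))$.

*Levels from $k_1$ to $k_0$.* If this range is nonempty, then $k_1\lesssim t/\sigma^2$. Lemma 3 gives $\ell_k\lesssim|B_*|\sqrt k$. So each increment (20) has mean $O(|B_*|/\sqrt k)$, and its centered part has $\psi_1$ norm $O(|B_*|)$. Hence
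$$|x_{k_0}-x_{k_1}|\lesssim|B_*|(\sqrt{k_1t}+t)\lesssim\ell t .$$

*The last $k_0$ levels.* Lemma 5, applied conditionally at level $k_0$, gives $|\xi-x_{k_0}|\lesssim t^6|B_*|=t^6\sigma\ell$.

Altogether $\xi-x=\ell(\mathcal M+W)$, where $W$ does not depend on $t$, and $|W|\lesssim t+\sigma t^6$ with probability at least $1-Ce^{-t}$. In particular $\mathbb EW^2\lesssim1$. Since $\mathbb E\mathcal M=0$ and $\mathbb E\mathcal M^2=\mathcal L+O(1)$, this proves (a), (c) and the estimate
$$\operatorname{sd}(\xi)=\ell\big(\sqrt{\mathcal L}+O(1)\big).$$

### A.4 Lower bound

To complete (b), it suffices to prove $\operatorname{Var}\xi\gtrsim\ell^2$. Take $t$ to be a large constant in A.3. With probability at least $\frac12$, the anchor at level $k_1$ has $\ell_{k_1}\ge\ell/2$ and $n_{k_1}\le n_0$, for a universal $n_0$. By the law of total variance, it is enough to treat an anchor with $n\le n_0$.

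Let $k$ be its level and put $y_0=\mathbb E\xi$. We distinguish two cases, using a constant $k''$ that is chosen in the first.

*Case $k\ge k''$.* By reflection assume $x\ge y_0$. At level $j$ put
$$X_j=\frac{x_j-y_0}{\sqrt j\,|B_j|},\qquad U_j=X_j+\frac{c_1}{n_j}.$$
By (12), (13) and (19), the increment of $U_j$ on a good step is
$$n_j^{-1/2}\operatorname{Im}\eta+c_1\operatorname{Lin}\big(n_j^{-3/2}j^{-1/2}\big)+O\big((1+|X_j|)\rho^2/j\big).$$
The first term has variance $\operatorname{Re}Y_j/(jn_j)\ge|Z_j|^2/(2jn_j^3)$. For a small constant $c_1$, the whole linear part therefore has variance at least $c/(jn_j^3)$.

Initially $U_k\ge2u_0$, where $u_0=c_1/(2n_0)$. Part (a), applied at level $j$, gives
$$\mathbb E[\xi\mid\mathcal F_j]-y_0\ge\sqrt j\,|B_j|\,\big(U_j-c_1/n_j-C/\sqrt{n_j}\big),$$
where $\mathcal F_j$ is the history down to that level. Choose constants $u_1$ and $n_1>n_0$ so that the last factor is at least $u_0/2$ whenever $U_j>u_0$ and either $U_j\ge u_1$ or $n_j\ge n_1$. Call such a state *successful*.

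In the region $u_0<U_j<u_1$, $n_j<n_1$, the increments on good steps are bounded. Use $e^s\ge1+s+s^2/2+s^3/6$. For a large constant $\nu$, and for $j$ above a large constant $k'$,
$$\mathbb E\big[e^{\nu(U_{j-1}-U_j)};\text{ good}\mid\mathcal F_j\big]\ge1+\frac{c\nu^2n_1^{-3}-C\nu}j-O_\nu(j^{-3/2})\ge\frac j{j-1}.$$
Thus $(j/k)e^{\nu U_j}$, set to zero at a bad step, is a submartingale as $j$ decreases. Stop it at the first level $J$ where a bad step has occurred, the region is left, or $J=k'$. Either the initial state is successful, or optional stopping gives
$$e^{2\nu u_0}\le e^{\nu u_0}+C\big(\mathbb E[J/k;\text{ success}]+k'/k\big).$$
In both cases $\mathbb E[J/k;\text{ success}]\ge c_2$ once $k''/k'$ is large, with $c_2>0$ independent of $k'$.

By (F2), we can choose $k'$ so large that $\mathbb P(|B_J|<|B_*|/2)\le c_2/2$. Then
$$\operatorname{Var}\xi\ge\mathbb E\big(\mathbb E[\xi\mid\mathcal F_J]-y_0\big)^2\gtrsim k|B_*|^2\gtrsim\ell^2 .$$

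*Case $k<k''$.* Scale so that $r=1$. Then $v\asymp\ell\asymp1$, and $|y_0-x|\lesssim1$ by (a). Keep the point $\omega$ fixed. Each step changes $G(\omega)$ by $f'/f$, which has modulus at most $1/v$ by (F3). So $|G(\omega)|$ and $\sum|\omega-a_j|^{-2}$ are bounded at all later levels. It follows that $|G(y)|$ and $\sum(y-a_j)^{-2}$ are bounded in terms of $d$ whenever $|y-y_0|\le1$ and $y$ has distance at least $d/4$ from the current spectrum.

Lemma 4 and (5) give $(k+1)/(1+a_i-a_{i+k})^2\le k$, so $a_i-a_{i+k}\ge c$. By reflection we may assume $a_i\ge y_0+d$ for a constant $d\in(0,1)$.

We claim that after one step $|\tilde a_i-y_0|\ge d'$ with probability at least $p$, where $d',p>0$ depend only on $d$. Recall that $\tilde a_i\in[a_{i+1},a_i]$. For $y\in(a_{i+1},a_i)$, we have $\tilde a_i>y$ exactly when $f(y)>0$.

- If $a_{i+1}\ge y_0+d/4$, the claim is immediate.
- If $|a_{i+1}-y_0|<d/4$, take $y=y_0+d/2$. Then $f(y)$ is the sum of $w_{i+1}/(y-a_{i+1})$ and an independent term with bounded mean and variance. So $f(y)>0$ with probability bounded below.
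- If $a_{i+1}\le y_0-d/4$, compare the vectors $(w_j/(y-a_j))_j$ at the two points $y=y_0\pm d'$. For small $d'$, their relative entropy is $O(d'^2\sum(y_0-a_j)^{-2})$. Pinsker's inequality then gives $\mathbb P(|\tilde a_i-y_0|<d')\le\frac12$.

If $\tilde a_i\le y_0-d'$, then $\xi\le y_0-d'$ by interlacing. If $\tilde a_i\ge y_0+d'$, repeat the argument with $d'$ in place of $d$. After fewer than $k''$ steps we obtain $\mathbb P(|\xi-y_0|\ge c)\ge c$. This completes the proof of Theorem 2. ∎

## Appendix B: Proof of Theorem 1

For large $m$, take the $m\times m$ matrix $A_m=\frac mM\operatorname{diag}(\lambda_1,\dots,\lambda_R,0,\dots,0)$. After multiplication by $\sqrt m$, a fixed $M\times R$ block of a Haar orthogonal matrix converges in law to a standard Gaussian matrix, with bounded moments of every order. So the $i$th eigenvalue of the compression of $A_m$ converges to $\xi_i$ in law and in moments.

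Write $\zeta=mb/M$ and $e(b)=\sum_j\lambda_j/(b-\lambda_j)$. Direct substitution gives
$$B=\frac bM\,\frac m{m+e},\qquad T=z(b)\,\frac m{m+e},$$
$$\Psi=\sum_j\log(1-\lambda_j/b)+M\log b+(m-M)\log(1+e/m)+\text{real constant}.$$
Since $Mz/b=M+e$, the pair $(\operatorname{Im}T,\operatorname{Im}\Psi)$ converges to $(\operatorname{Im}z,\operatorname{Im}\mathcal S)$ locally uniformly in $b$, together with its derivatives.

We have $\mathcal S'=Mz'/b$, $z'(b_i)\ne0$ and $b_i\notin\mathbb R$. So the limiting map has an invertible Jacobian at $b_i$. By the implicit function theorem, $A_m$ has anchors $mb^{(m)}/M$ with $b^{(m)}\to b_i$. Their parameters $x,\ell,\varphi,Z$ converge to $\gamma_i,\ell_i,\varphi_i,Z_i$. Letting $m\to\infty$ in Theorem 2 proves Theorem 1. ∎

## Appendix C: The Deterministic Lemmas

*Proof of Lemma 1* For $b=u+\iota v$, the equation $\operatorname{Im}z=0$ reads
$$\sum\lambda_j^2/|b-\lambda_j|^2=M.\tag{23}$$
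Its solutions form finitely many arcs $v=v(u)$. They lie over the components of the open set $\{u:\sum\lambda_j^2/(u-\lambda_j)^2>M\}$, which contains every $\lambda_j$. On these arcs,
$$\operatorname{Re}z'=\frac2M\sum\frac{\lambda_j^2v^2}{|b-\lambda_j|^4}>0 .$$
Hence $z$ increases with $u$. Since $d\operatorname{Im}\mathcal S=M\operatorname{Im}(1/b)\,dz$, the function $\operatorname{Im}\mathcal S$ strictly decreases.

At an endpoint $u>0$, its limit is $\pi\,\#\{j:\lambda_j>u\}$. These limits agree across the gaps between arcs, and the rightmost one is $0$. Only the leftmost endpoint can be nonpositive. That happens exactly when $R\ge M$, and the limit there is then $\pi M$. So $\operatorname{Im}\mathcal S/\pi$ decreases from $\min(M,R)$ to $0$, and takes each half-integer value in between exactly once. ∎

*Proof of Lemma 2* For an anchor, (7), (8) and Lemma 4 give
$$|Z|\le2\sum\sin\theta_j\sin^2(\theta_j-\varphi)\le3\pi(i-\tfrac12).$$
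With Lemma 3 and the limit in Appendix B, this proves $c\le|Z_i|\le3\pi i$.

Drop the index from $b_i,\varphi_i,\gamma_i$. The triangle with vertices $0,b,\lambda_j$ has angles $\varphi,\psi_j,\psi_j'$ respectively, where $\psi_j=\arg(b-\lambda_j)-\varphi$. The imaginary part of $z(b)/b$ gives
$$M\gamma=|b|^2\sum\lambda_j/|b-\lambda_j|^2 .$$
Together with (23), this yields $|b|^2\le\lambda_1\gamma$. By the law of sines, the same two identities become
$$\sum\sin^2\psi_j=M\sin^2\varphi,\qquad\sum\sin\psi_j\sin\psi_j'=M\sin^2\varphi\cdot\gamma/|b|.\tag{24}$$
Sum the second bound in (8) over the $R$ positive eigenvalues of $A_m$, and let $m\to\infty$. By (24), $Mh(\varphi)\le\pi i$, so $\varphi\lesssim(i/M)^{1/3}$.

By (23), $|z'(b)|\le2$, so $|Z_i|\le2M\sin^2\varphi$. Therefore
$$s_i^2\le\frac{2|b|^2}M\cdot\frac{\ln(2+|Z_i|)}{|Z_i|}\lesssim\frac{|b|^2}M\le\frac{\lambda_1\gamma}M .$$

For the last claim, put $\alpha=\pi-\varphi=\psi_j+\psi_j'$. The equation for $\operatorname{Im}\mathcal S$ and (24) give
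$$\pi(M-i+\tfrac12)=\sum_j\frac{\alpha\sin^2\psi_j-\psi_j\sin^2\alpha}{\sin^2\varphi}+\frac{M\gamma\sin\varphi}{|b|}.$$
Each numerator equals $\psi'\sin^2\psi-\psi\sin\psi'\sin(2\psi+\psi')$. Since $\psi+\psi'<\pi$, we have
$$\psi'\sin\psi\le\pi\sin\psi',\qquad\psi\,|\sin(2\psi+\psi')|\le3\pi\sin\psi .$$
Each inequality follows by treating separately the cases where its leading angle is at most $\pi/2$ or larger. So each numerator is at most $4\pi\sin\psi\sin\psi'$, and (24) gives $M-i+\frac12\le5M\gamma/|b|$. For $i\le M/2$ we get $|b|\le10\gamma$, and hence $s_i\lesssim\gamma/\sqrt M$. ∎

## References

1. Bandeira, A., Boedihardjo, M., van Handel, R.: Matrix concentration inequalities and free probability. Invent. Math. **234** (2023)
2. Barzilai, D., Shamir, O.: Simple relative deviation bounds for covariance and Gram matrices. arXiv:2410.05754
3. Biane, P.: On the free convolution with a semi-circular distribution. Indiana Univ. Math. J. **46** (1997)
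4. Cheng, C.: Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254
5. Dallaporta, S.: Eigenvalue variance bounds for covariance matrices. arXiv:1309.6265
6. Ding, Q., Kolaczyk, E.: A compressed PCA subspace method for anomaly detection in high-dimensional data. arXiv:1109.4408
7. Gorin, V., Marcus, A.: Crystallization of random matrix orbits. Int. Math. Res. Not. (2020)
8. Gustavsson, J.: Gaussian fluctuations of eigenvalues in the GUE. Ann. Inst. H. Poincaré Probab. Statist. **41** (2005)
9. Huang, J., Landon, B.: Local law and mesoscopic fluctuations of Dyson Brownian motion for general β and potential. arXiv:1612.06306
10. Huang, J., Xu, S.: Support of Dyson Brownian motion. arXiv:2609.01770
11. Knowles, A., Yin, J.: Anisotropic local laws for random matrices. arXiv:1410.3516
12. Koltchinskii, V., Lounici, K.: Concentration inequalities and moment bounds for sample covariance operators. Bernoulli **23** (2017)
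13. Marchenko, V., Pastur, L.: Distribution of eigenvalues for some sets of random matrices. Mat. Sb. **72** (1967)
14. Marcus, A., Spielman, D., Srivastava, N.: Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. Ann. of Math. **182** (2015)
15. Metcalfe, A.: Universality properties of Gelfand–Tsetlin patterns. arXiv:1105.1272
16. Pham, D.-S., Venkatesh, S., Lazarescu, M., Budhaditya, S.: Anomaly detection in large-scale data stream networks. Data Min. Knowl. Discov. **28** (2014)
17. Silverstein, J., Choi, S.-I.: Analysis of the limiting spectral distribution of large dimensional random matrices. J. Multivariate Anal. **54** (1995)
18. von Soosten, P., Warzel, S.: Random characteristics for Wigner matrices. Electron. Commun. Probab. **24** (2019)
19. Su, Z.: Gaussian fluctuations in complex sample covariance matrices. Electron. J. Probab. **11** (2006)
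20. Swartworth, W., Woodruff, D.: Optimal eigenvalue approximation via sketching. arXiv:2304.09281
21. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
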